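# Latent Factors Created by Correct Variable Selection in High-Dimensional Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether selecting the explanatory variables of a high-dimensional regression can change the number of latent factors found in its residuals. It can, even when the selection is exactly right. If different equations retain different regressors, the strong factors leak through the estimated coefficients, and some regressors return as additional factors. When the dimension $p$ and the sample size $T$ are proportional, we locate all the resulting eigenvalues in a Gaussian model, for arbitrary sparse supports. The number of spurious factors remains random in the limit. We give the exact threshold at which sequential white noise testing overestimates the number of factors, and the largest limiting success probability that vanishing critical values can achieve. A correction with no tuning parameter restores the leading eigenvalues of the unobserved errors, for factors of any strength, and leads to a consistent estimator of the number of factors.

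## 1 Introduction

Large panels of time series are often analyzed in two steps. Asset returns are regressed on financial predictors, or regional measurements on local conditions, and the residuals are then searched for common factors. When candidate predictors are numerous, each series keeps its own short list. The number of factors in the residuals is read as a measure of what the predictors have missed.

Gao and Tsay (2024) develop this approach for errors that contain dynamic factors and a white noise with diverging eigenvalues. They apply the Lasso to each equation and count the factors with the white noise test of Tsay (2020). Their consistency theorem for the count requires $p=o(T)$, and their simulations contain a puzzle. With strong factors and $p=150$, the count is correct in over 90% of the runs when all equations share the same regressors. When each equation is refitted on its own selected regressors, the success rate is at most 17%. They suggest that larger first-step errors may be responsible. Yet they also report that making the noise *larger* raises the success rate to as much as 80%.

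The goal of this paper is to find out what variable selection does to the residual factor structure. Each estimated coefficient absorbs a chance correlation, of order $T^{-1/2}$, between its regressor and the strong factors. With common regressors, these errors stay in the loading space and are harmless. With equation-specific regressors, they leave it. For example, suppose that independent standardized regressors each enter a random fraction $\varpi$ of the equations. We show that regressor $j$ produces an extra factor when

$$(1-\varpi)\Big(1+\frac{\varpi\|\gamma_j\|^2}{\sigma^2}\Big)>1+\sqrt{T/p},\qquad \gamma_j=\frac1{\sqrt T}\sum_{t=1}^Tz_{jt}g_t, \tag{1.1}$$

where $g_t$ collects the strong components and $\sigma^2$ is the remaining noise variance. Thus additional noise hides the effect.

Existing theory for factor analysis of residuals gives conditions under which the first step is negligible. See Chang et al. (2015), Gagliardini et al. (2019) and Fan et al. (2023). Principal components beyond the true factors are studied by Moon and Weidner (2015) for common slopes and by Liao et al. (2026) for directly observed panels. Side effects of other preliminary steps appear in Juodis and Reese (2022) and Zhou and Yin (2026). The special role of common regressors goes back to Zellner (1962).

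The phase transition that we use is due to Baik et al. (2005), Baik and Silverstein (2006) and Paul (2007). See also Benaych-Georges and Nadakuditi (2012), Onatski (2012) and, for perturbations of growing rank, Huang (2018). In those papers the spikes belong to the model. Here estimation creates them, from the same noise that they perturb.

The contributions are threefold. First, we reduce the residual spectrum to one explicit matrix, allowing far more candidate regressors than observations. Second, we characterize when the white noise count fails. This shows that the restriction $p=o(T)$ cannot be relaxed to $p\le cT$, however small $c$ is, and it reveals a second failure that occurs without any regression. Third, we remove both failures.

Section 2 introduces the model and the procedures, and Section 3 states the results. Section 4 evaluates the limits numerically, and Section 5 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, in which all remainders are measured. The column space of $A$ is $\mathcal M(A)$, the projection onto it is $P_A$, and $\mu_j(A)$ is the $j$th largest eigenvalue. The lag matrix $J$ is given by $(Jx)_t=x_{t-1}$ and $(Jx)_1=0$.

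## 2 Models and Methodology

### 2.1 Setting

We observe $y_t\in\mathbb R^p$ and $z_t\in\mathbb R^m$ for $t=1,\dots,T$, where

$$y_t=Bz_t+\eta_t,\qquad \eta_t=\Lambda_1f_t+\Lambda_2e_t+\sigma U\varepsilon_t. \tag{2.1}$$

Here $f_t$ contains $r\ge1$ dynamic factors, $e_t$ contains $s\ge0$ strong white noise components, and $\varepsilon_t$ is the remaining noise. Put $q=r+s$, $g_t=(f_t',e_t')'$ and $\Lambda=[\Lambda_1,\Lambda_2]$, with rows $\lambda_i'$. We take $\Lambda'\Lambda=pI_q$, and $U$ is an orthonormal basis of $\mathcal M(\Lambda)^\perp$. This is the structure simulated by Gao and Tsay (2024) when their strength parameters are $\delta_1=\delta_2=0$.

Let $Z$, $G$ and $H$ have rows $z_t'$, $g_t'$ and $\eta_t'$. Let $S_i$ be the support of the $i$th row of $B$, with $|S_i|\le s^*$ for some $s^*\ge1$. The supports are fixed, or drawn independently of the series. Write $P_i$ for the projection onto $\mathcal M(Z_{S_i})$.

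We study the most favorable case, in which equation $i$ is fitted by least squares on exactly $S_i$. The $T\times p$ residual matrix $R$ then has columns $(I-P_i)H_{\cdot i}$. All results carry over to refitting after any selection rule that finds the supports with probability tending to one. The series have mean zero and are not centered.

### 2.2 Estimation of the Number of Latent Factors

Fix positive integers $k_0$ and $N$, and define

$$\widehat\Sigma(k)=R'J^kR/T,\qquad \widehat M=\sum_{k=1}^{k_0}\widehat\Sigma(k)\widehat\Sigma(k)'.$$

Let $\widehat A_i$ contain the $i$ leading eigenvectors of $\widehat M$, and put $X_i=R(I-\widehat A_i\widehat A_i')$. Gao and Tsay (2022, 2024) orthogonalize $X_i$ by principal components. We take this to mean passing to its left singular vectors with nonzero singular values, which we call *scores*.

For vectors $v,\tilde v$ whose entries have ranks $\mathrm{rk}_t,\widetilde{\mathrm{rk}}_t$, the lag-$k$ rank correlation is

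$$\mathrm{rc}_k(v,\tilde v)=\frac{12}{T(T^2-1)}\sum_{t>k}\Big(\mathrm{rk}_t-\frac{T+1}2\Big)\Big(\widetilde{\mathrm{rk}}_{t-k}-\frac{T+1}2\Big).$$

Step $i$ rejects if $|\mathrm{rc}_k(v,\tilde v)|>\tau_T$ for some scores $v,\tilde v$ of $X_i$, possibly equal, and some $1\le k\le N$. The estimator $\widehat r$ is the first $i\ge0$ that does not reject. We allow any critical values $\tau_T\to0$, which may depend on $i$. These include the Gumbel critical values of Tsay (2020) at any fixed level, which have order $\sqrt{\log p/T}$.

### 2.3 A Corrected Procedure

Let $\bar P=p^{-1}\sum_iP_i$. Let $\Pi_1$ project onto the eigenvectors of $\bar P$ with eigenvalues above $T^{-1/2}$, and define

$$\widetilde R=(I-\Pi_1)R. \tag{2.2}$$

Thus a direction that is removed from many equations is removed from all of them. Since $\operatorname{tr}\bar P\le s^*$, this uses at most $s^*\sqrt T$ degrees of freedom, however large $m$ is.

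Compute $\widetilde A_i$ from $\widetilde R$ as above, and put $\widetilde F_i=\widetilde R\widetilde A_i$. We remove these estimated factors by regression:

$$\widetilde X_i=(I-P_{\widetilde F_i})\widetilde R. \tag{2.3}$$

The estimator $\widetilde r$ applies the same sequential test to the $\widetilde X_i$.

## 3 Theoretical Properties

The quantities $r,s,\sigma$ and the law of $\{f_t\}$ are fixed as $T\to\infty$.

**Assumption 1.** The processes $\{z_t\},\{f_t\},\{e_t\},\{\varepsilon_t\}$ are mutually independent, stationary and Gaussian. The last two are i.i.d. standard normal. The spectral density matrices of the first two have eigenvalues in $[1/C_0,C_0]$.

**Assumption 2.** $p/T\to c\in(0,\infty)$, $s^*\log(pm)=o(\sqrt T)$, and $\max_i\|\lambda_i\|^2\le C_0\log p$.

**Assumption 3.** $c<1$, and every nonzero linear combination of $z_t$, or of $f_t$, has lag-one autocorrelation at least $\rho_0>0$.

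The sparsity condition is the one in Theorem 2 of Gao and Tsay (2024) for strong factors. Nothing is assumed about how the supports overlap. Assumption 3 is needed only for the white noise test, and it holds for the autoregressions in their simulations.

Let $D$ have columns $d_i=P_iG\lambda_i$, the part of the strong components absorbed by regression $i$. Define the $T\times T$ *leakage matrix*

$$W=I-\bar P+\frac{DUU'D'}{p\sigma^2}, \tag{3.1}$$

with eigenvalues $w_1\ge w_2\ge\cdots$. Put $w_c=1+c^{-1/2}$, $\ell_\pm=(1\pm\sqrt c)^2$, and

$$\theta(w)=\begin{cases}\ell_+,&w\le w_c,\\ cw+w/(w-1),&w>w_c.\end{cases}$$

The first theorem describes the residual spectrum beyond the $q$ strong components.

**Theorem 1.** *Under Assumptions 1–2, for any $j_T=o(T)$,*

$$\max_{j\le j_T}\left|\frac{\mu_{q+j}(R'R/T)}{\sigma^2\theta(w_j)}-1\right|=o_p(1).$$

**Remark 1.** For the true errors, $\mu_{q+1}(H'H/T)\to\sigma^2\ell_+$. Each eigenvalue of $W$ that stays above $w_c$ therefore gives a spurious factor. With common regressors, $DU=0$ and there are none. For fixed $m$, the spurious eigenvalues are $O_p(1)$. Criteria with a diverging penalty, such as those of Bai and Ng (2002), ignore them together with genuine factors of that size.

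The white noise test faces a second obstacle. Let $\Sigma_f(k)=\operatorname{Cov}(f_t,f_{t-k})$ and

$$\psi_t=\sum_{k=1}^{k_0}\Sigma_f(k)f_{t-k}.$$

Let $\varrho_1\le\dots\le\varrho_r$ be the canonical correlations of $f_t$ and $\psi_t$, with standardized canonical variates $f^*_{jt}$ and $\psi^*_{jt}$. Assumptions 1 and 3 give $0<\varrho_j<1$. Define

$$\nu_{jt}=\frac{f^*_{jt}-\varrho_j\psi^*_{jt}}{(1-\varrho_j^2)^{1/2}},\qquad r_0=\#\{j:\varrho_j^{-2}>w_c\}.$$

**Condition (W).** The series $\nu_{1t},\dots,\nu_{r_0t}$ have no auto- or cross-correlation at lags $1,\dots,N$.

**Theorem 2.** *Let Assumptions 1–3 hold and $\tau_T\to0$. Then $P(\widehat r<r)\to0$, and the following statements hold.*

*(i) For every $\epsilon>0$, $P(\widehat r=r,\ w_1>w_c+\epsilon)\to0$.*

*(ii) If (W) fails, then $P(\widehat r>r)\to1$.*

*(iii) If (W) holds, there is a sequence $\tau_T^0\to0$ such that $P(\widehat r\ne r,\ w_1\le w_c)\to0$ whenever $\tau_T\ge\tau_T^0$.*

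**Remark 2.** Condition (W) holds for small $c$, because then $r_0=0$. It also holds if $f_t$ is a VAR(1) and $k_0=1$, because the $\nu_{jt}$ are then innovations. Now take one AR(1) factor with coefficient $1/2$, and $k_0=2$. Then $\nu_{1t}\propto28f_t-10f_{t-1}-5f_{t-2}$ has lag-one autocorrelation about $0.13$, and $\varrho_1^2=25/112$. The count is therefore too large once $c>(25/87)^2\approx0.083$, even with no regressors.

The next theorem evaluates the threshold. Write $r_{\rm sp}=\#\{j:w_j>w_c\}$.

**Theorem 3.** *Let Assumptions 1–2 hold.*

*(i) Let $m$ and the law of $\{z_t\}$ be fixed, with $\Sigma_z=\operatorname{Var}(z_t)$. Suppose that, for every $S\subset\{1,\dots,m\}$,*

$$p^{-1}\#\{i:S_i=S\}\to\varpi_S,\qquad p^{-1}\sum_{i:S_i=S}\lambda_i\lambda_i'\to K_S.$$

*Let $\mathsf P_S$ project onto the columns of $\Sigma_z^{1/2}$ indexed by $S$. Let $\Gamma$ be the Gaussian limit of $(T\Sigma_z)^{-1/2}Z'G$, and put $\bar\Gamma=\sum_S\mathsf P_S\Gamma K_S$. Then $r_{\rm sp}$ converges in law to the number of eigenvalues above $w_c$ of*

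$$W_\infty=I_m-\sum_S\varpi_S\mathsf P_S+\sigma^{-2}\sum_S(\mathsf P_S\Gamma-\bar\Gamma)K_S(\mathsf P_S\Gamma-\bar\Gamma)'.$$

*The probability $p_*=P\{\mu_1(W_\infty)<w_c\}$ is positive. It equals one if and only if*

$$\sum_S\operatorname{rank}K_S=q. \tag{3.2}$$

*(ii) Let the components of $z_t$ be independent copies of a fixed series with unit variance and autocorrelations $\rho_z(k)$. Let each regressor enter each equation independently with probability $\varpi\in(0,1)$, and take $s^*=m$. Define*

$$\vartheta=P\{(1-\varpi)(1+\varpi\|\gamma\|^2/\sigma^2)>w_c\},\qquad \gamma\sim N\Big(0,\sum_{k\in\mathbb Z}\rho_z(k)\operatorname{Cov}(g_t,g_{t-k})\Big).$$

*If $m$ is fixed, then $r_{\rm sp}$ converges in law to $\mathrm{Binomial}(m,\vartheta)$, and we put $p_*=(1-\vartheta)^m$. If $m\to\infty$, then $r_{\rm sp}/m\to\vartheta>0$ in probability, and we put $p_*=0$.*

*(iii) In either setting, under Assumption 3, $\limsup P(\widehat r=r)\le p_*$ for all $\tau_T\to0$. If (W) holds and $\tau_T\to0$ slowly enough, then $P(\widehat r=r)\to p_*$.*

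**Remark 3.** Condition (3.2) does not involve $c$. It says that, after a rotation, each strong component loads asymptotically only on equations with one and the same list of regressors. If it fails, no choice of vanishing critical values makes $\widehat r$ consistent.

Finally, we state the properties of the correction.

**Theorem 4.** *(i) Let Assumptions 1–2 hold, but allow $\eta_t=L_1f_t+L_2\varepsilon_t$ for arbitrary deterministic $L_1,L_2$ with $\max_i\operatorname{Var}(\eta_{it})=O(\log p)$. For every fixed $j$,*

$$\mu_j(\widetilde R'\widetilde R/T)=\{1+o_p(1)\}\,\mu_j(H'H/T)+o_p(1).$$

*(ii) In Model (2.1), under Assumptions 1–3, $P(\widetilde r=r)\to1$ whenever $\tau_T\to0$ slowly enough. Neither (W) nor any condition on $W$ is needed.*

**Remark 4.** Part (i) allows weak factors and an arbitrary noise correlation. The correction removes the spurious eigenvalues and retains genuine ones of the same size.

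**Remark 5.** The proofs of Theorems 1–2 use three properties of $D$: it does not depend on $\{\varepsilon_t\}$, $d_i\in\mathcal M(Z_{S_i})$, and $\max_i\|d_i\|^2=o_p(\sqrt T)$. They therefore also cover a sign-consistent Lasso without refitting. For a penalty $\kappa_T\asymp\sqrt{\log(pm)/T}$, subtract $(T\kappa_T/2)Z_{S_i}(Z_{S_i}'Z_{S_i})^{-1}\operatorname{sgn}(B_{i,S_i})'$ from $d_i$ in (3.1).

## 4 Numerical Properties

This section evaluates the limiting formula and reports no new simulation. Example 2 of Gao and Tsay (2024) has $m=40$, five regressors per equation and $r=s=3$. We approximate it by Theorem 3(ii) with $\varpi=1/8$, giving every regressor and factor the AR(1) coefficient $\phi$.

Then $\|\gamma\|^2$ is the sum of $\omega\chi_3^2$ and an independent $\chi_3^2$, where $\omega=(1+\phi^2)/(1-\phi^2)^2$. Dropping the second term and setting $c=p/T$ gives

$$p_*\le P\Big[\omega\chi_3^2\le8\sigma^2\big\{\tfrac87(1+\sqrt{T/p})-1\big\}\Big]^{40}. \tag{4.1}$$

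**Table 1.** The bound (4.1) and the success rates reported by Gao and Tsay (2024), for $p=150$.

| | $\sigma$ | $T=300$ | $500$ | $1000$ | $1500$ |
|---|---|---|---|---|---|
| Bound, $\phi=0.7$ | 2 | 0.44 | 0.79 | 0.98 | 1.00 |
| Bound, $\phi=0.8$ | 2 | 0.00 | 0.00 | 0.13 | 0.39 |
| Reported | 2 | 0.00 | 0.00 | 0.05 | 0.17 |
| Bound, $\phi=0.8$ | 3 | 0.47 | 0.81 | 0.98 | 1.00 |
| Reported | 3 | 0.04 | 0.14 | 0.58 | 0.80 |

Their autoregressive coefficients are unreported draws from $U(0.5,0.9)$, so the comparison is only qualitative. The formula reproduces the collapse, the slow recovery in $T$, and the gain from additional noise. Its sensitivity to $\phi$ may also explain why their results vary irregularly with $p$.

## 5 Concluding Remarks

Correct variable selection can add factors to regression residuals. The leakage matrix determines their number and size, and one common projection removes them.

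The exact thresholds were derived for Gaussian series with isotropic remaining noise. The failure results hold at every fixed significance level. The matching success results require slowly vanishing critical values, and we have not determined the limiting size at a fixed level below the threshold.

## Appendix: Proofs

We set $\sigma=1$ by rescaling $g_t$. Let $\mathcal F$ be generated by $\{z_t\}$, $\{g_t\}$ and the supports. Write $G=[F,G_2]$ and $H=G\Lambda'+EUU'$, where $E$ is $T\times p$, standard normal and independent of $\mathcal F$.

The map $\mathcal P$ applies $P_i$ to the $i$th column of a matrix. The matrix $X_{\langle j\rangle}$ is $X$ with its $j$ leading singular components removed. The space $\{A>w\}$ is spanned by the eigenvectors of $A$ with eigenvalues above $w$.

We use the Weyl, Davis–Kahan and Wedin inequalities (Stewart and Sun, 1990), and standard concentration and net arguments (Vershynin, 2018). We also use the following facts (Bai and Silverstein, 2010). Let $\Xi$ be an $n\times n'$ standard normal matrix with $n/T\to1$ and $n'/T\to c$. The spectral distribution of $\Xi'\Xi/T$ tends to the Marchenko–Pastur law $\mathsf F_c$, and its largest eigenvalue tends to $\ell_+$. If $c<1$, its smallest eigenvalue tends to $\ell_-$, and $\mathsf F_c$ has density $\{(\ell_+-t)(t-\ell_-)\}^{1/2}/(2\pi ct)$. For $\ell\ge\ell_+$, the decreasing function $\beta(\ell)=\int(\ell-t)^{-1}d\mathsf F_c(t)$ is the smaller root of $c\ell\beta^2-(\ell+c-1)\beta+1=0$. Hence

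$$cw\,\beta(\theta(w))=1\qquad(w\ge w_c). \tag{A.1}$$

**Preliminary bounds.** A vector $x$ in the range of $P_i$ satisfies $xx'\preceq\|x\|^2P_i$. Summing over columns gives

$$KK'\preceq p\max_i\|K_{\cdot i}\|^2\,\bar P\qquad\text{whenever }K=\mathcal P(K). \tag{A.2}$$

Given $Z$ and the supports, $d_i$ is Gaussian, and its covariance has rank at most $s^*$ and norm $O(\log p)$. A union bound gives

$$\max_i\|d_i\|^2+\max_i\|P_iE_{\cdot i}\|^2=O_p\{(s^*+\log p)\log p\}=o_p(\sqrt T). \tag{A.3}$$

Also $\|\mathcal P(E)\|=O_p(\sqrt T)$, because $E-2\mathcal P(E)$ has the law of $E$. The squared Frobenius norm of $\mathcal P(EP_\Lambda)$ has mean at most $qs^*$. Therefore

$$R=G\Lambda'+C,\qquad\|C\|=o_p(T^{3/4}),\qquad CU=\{E-\mathcal P(E)-D\}U+o_p(\sqrt T). \tag{A.4}$$

Let $\Psi$ have rows $\psi_t'$. Define

$$V_0=\mathcal M(G,\Psi),\qquad V=V_0+\mathcal M(\Pi_1),\qquad V_2=V\cap V_0^\perp,$$

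with projections $\Pi_0,\Pi,\Pi_2$. For Theorem 1, omit $\Psi$ throughout. We have $\dim V\le d:=s^*\sqrt T+q+r=o(T)$.

By construction, $\|\bar P^{1/2}(I-\Pi)\|^2\le T^{-1/2}$. Independence gives $\|\bar P^{1/2}[G,\Psi]\|^2=O_p(s^*)$, and $[G,\Psi]'[G,\Psi]/T$ has a nonsingular limit. Thus $\|\bar P^{1/2}\Pi_0\|^2=O_p(s^*/T)$. With (A.2)–(A.3), this yields

$$\|\bar P^{1/2}(I-\Pi_2)\|^2=O_p(T^{-1/2}),\qquad\|(I-\Pi_2)[D,\mathcal P(E)]\|=o_p(\sqrt T). \tag{A.5}$$

Put $W_2=\Pi_2W\Pi_2$. Recall that $\|A^{1/2}-A_0^{1/2}\|\le\|A-A_0\|^{1/2}$ for positive semidefinite matrices. By (A.5), the matrices

$$[(I-\bar P)^{1/2},\,DU/\sqrt p]\quad\text{and}\quad[(I-\Pi_2\bar P\Pi_2)^{1/2},\,\Pi_2DU/\sqrt p]$$

differ by $o_p(1)$. Comparing their singular values gives

$$\max_j\big|w_j^{1/2}-\mu_j(W_2+I-\Pi_2)^{1/2}\big|=o_p(1). \tag{A.6}$$

The first lemma separates the leakage from the noise.

**Lemma 1.** *On an enlarged probability space, $CU=A+\Xi+o_p(\sqrt T)$, where $AA'=p(\Pi_0+W_2)$. Given $\mathcal F$, the matrix $\Xi$ is independent of $A$ and has i.i.d. $N(0,I-\Pi)$ columns.*

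**Proof.** By (A.5), choose $\epsilon=\epsilon_T\to0$ so slowly that $\epsilon^{-1}(I-\Pi)\mathcal P(E)=o_p(\sqrt T)$. Put

$$E_1=\Pi\{E-\mathcal P(E)+\epsilon\mathcal P(E)\},\qquad E_2=(I-\Pi)\{E-\mathcal P(E)+\epsilon^{-1}\mathcal P(E)\}.$$

Then $E-\mathcal P(E)=E_1+E_2+o_p(\sqrt T)$. Given $\mathcal F$, their $i$th columns have cross-covariance

$$\Pi(I-P_i)(I-\Pi)+\Pi P_i(I-\Pi)=0.$$

Hence $E_1$ and $E_2$ are conditionally independent. Comparing covariances shows that $E_2$ has the conditional law of

$$(I-\Pi)E^\circ+(\epsilon^{-2}-1)^{1/2}(I-\Pi)\mathcal P(E^\bullet),$$

where $E^\circ,E^\bullet$ are independent copies of $E$. Realize this as an identity, with $(E^\circ,E^\bullet)$ conditionally independent of $E_1$. The second term is $o_p(\sqrt T)$. With $\Xi=(I-\Pi)E^\circ U$, (A.4)–(A.5) give

$$CU=E_1U-\Pi_2DU+\Xi+o_p(\sqrt T).$$

The columns of $E_1$ are independent, with covariances $\Pi\{I-(1-\epsilon^2)P_i\}\Pi\preceq\Pi$. Nets on $V$ give two bounds. First, $E_1E_1'/p$ is within $O_p(\sqrt{d/p})$ of its conditional mean. Second, $\|E_1O_1\|=O_p(\sqrt d)$ for any $\mathcal F$-measurable projection $O_1$ of rank at most $d+q$.

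Let $O$ project onto the row space of $\Pi_2DU$, and put $E_3=E_1U(I-O)$. The two bounds and (A.5) give

$$E_3=E_1U+o_p(\sqrt T),\qquad E_3E_3'/p=\Sigma_0+o_p(1),\qquad\Sigma_0:=\Pi_0+\Pi_2(I-\bar P)\Pi_2.$$

Take a polar decomposition $E_3=(E_3E_3')^{1/2}Y$ with $YY'=\Pi$ and $YO=0$. Then $A=(p\Sigma_0)^{1/2}Y-\Pi_2DU$ has the required properties. $\square$

**Lemma 2.** *Let $X=L+K$, where $L$ has rank $j$, its nonzero singular values have exact order $T$, and $\|K\|=o_p(T^{3/4})$. The leading $j$-dimensional singular spaces of $X$ are within $o_p(T^{-1/4})$ of those of $L$, and*

$$X_{\langle j\rangle}=(I-P_L)K(I-P_{L'})+o_p(\sqrt T).$$

**Proof.** The first claim is Wedin's inequality. Let $\widehat P$ and $\widehat P_*$ project onto the leading left and right singular spaces, so that $X_{\langle j\rangle}=(I-\widehat P)(L+K)(I-\widehat P_*)$. The term containing $L$ has norm $\|L\|\,o_p(T^{-1/2})$. Replacing the projections in the other term costs $\|K\|\,o_p(T^{-1/4})$. $\square$

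The next lemma adapts the usual resolvent argument for spiked matrices. In it, $V$ may be any $\mathcal F$-measurable subspace of dimension at most $d$.

**Lemma 3.** *Let $X=(A_*+\Xi)U'+o_p(\sqrt T)$, where $\mathcal M(A_*)\subset V$ and $A_*A_*'=pW_*$. Given $\mathcal F$, let $\Xi$ be independent of $A_*$, with i.i.d. $N(0,I-\Pi)$ columns. Let $\ell_j=\mu_j(X'X/T)$, with left singular vectors $v_j$.*

*(i) Uniformly in $j\le j_T=o(T)$, $\ell_j=\theta(\mu_j(W_*))\{1+o_p(1)\}$.*

*If $c<1$, the following also hold uniformly in $j\le p-q$.*

*(ii) Fix $\delta\in(0,1)$ and $w\ge w_c$. If $\ell_j\le\ell_++\delta$, then $\|\Pi v_j\|^2\le C_1\delta^{1/4}+o_p(1)$, where $C_1$ depends only on $c$. If $\ell_j\ge\theta(w)+\delta$, then $\Pi v_j$ is within $o_p(1)$ of $\{W_*>w\}$.*

*(iii) Every unit vector $v$ in the span of $v_1,\dots,v_j$ satisfies $\|\Pi v\|^2\ge1-\ell_+/\ell_j-o_p(1)$.*

*(iv) There are at most $p$ spaces $\mathcal Y_I$, of deterministic dimension $n=o(T)$, such that each $(I-\Pi)v_j$ is within $o_p(1)$ of one of them. Given $\mathcal F$, each sum $\mathcal Y_I+\mathcal Y_{I'}$ is a uniformly distributed subspace of $V^\perp$.*

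**Proof.** Put $\bar A=A_*/\sqrt T$, $\bar\Xi=\Xi/\sqrt T$, $\Omega=\bar\Xi'\bar\Xi$ and $\Theta=(\Omega+\bar A'\bar A)^{1/2}$. Since $\bar A'\bar\Xi=0$, the numbers $\ell_j^{1/2}$ are within $o_p(1)$ of the eigenvalues of $\Theta$.

Given $\mathcal F$, the matrix $\Omega$ is orthogonally invariant and independent of $\bar A$. Concentration on the sphere and a net of size $e^{O(d)}$ give

$$\sup_{x\in\mathcal M(\bar A'),\,\|x\|=1}\Big|x'\varphi(\Omega)x-\int\varphi\,d\mathsf F_c\Big|=o_p(1). \tag{A.7}$$

This holds uniformly over any bounded equicontinuous family of functions $\varphi$ on a neighborhood of $[0,\ell_+]$.

(i) For $\ell>\|\Omega\|$, we have $\mu_j(\Theta^2)>\ell$ if and only if $\mu_j\{\bar A(\ell-\Omega)^{-1}\bar A'\}>1$. Apply (A.7) to $\varphi(t)=\ell/(\ell-t)$. Uniformly in $\ell\ge\ell_++\delta$, the last matrix lies between $\{1\pm o_p(1)\}c\beta(\ell)W_*$. Moreover, $\mu_j(\Theta^2)\ge\mu_j(\Omega)=\ell_++o_p(1)$ for $j\le j_T$. The claim follows from (A.1), since $\delta$ is arbitrary and $\log\theta(w)$ is Lipschitz in $\log w$.

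(ii) Drop the index $j$, and put $x=\Pi v$ and $y=(I-\Pi)v$. Note that $\ell\ge\ell_--o_p(1)$. Let $u$ be $U'$ times the right singular vector, so that $\|u\|\le1$. Then

$$\bar Au=\sqrt\ell\,x+o_p(1),\qquad\bar\Xi u=\sqrt\ell\,y+o_p(1),\qquad\bar A'x+\bar\Xi'y=\sqrt\ell\,u+o_p(1). \tag{A.8}$$

Consequently $\|\bar A'x\|=O_p(\sqrt\ell)$ and

$$(\ell-\Omega)u=\sqrt\ell\,\{\bar A'x+o_p(1)\}. \tag{A.9}$$

Suppose $\ell\le\ell_++\delta$, and take $\varphi(t)=\{1-|t-\ell|/(3\delta)\}_+$. Then $\|\varphi(\Omega)(\ell-\Omega)\|\le3\delta$, and $\int\varphi^2d\mathsf F_c\ge c_1\delta^{3/2}$ for some $c_1>0$. Multiply (A.9) by $\varphi(\Omega)$ and apply (A.7) to $\varphi^2$. This gives $\|\bar A'x\|\le O(\delta^{1/4})+o_p(1)$. The first claim follows from $\sqrt\ell\|x\|^2=x'\bar Au+o_p(1)$.

Suppose $\ell\ge\theta(w)+\delta$. Let $\Pi_w$ project onto $V\cap\{W_*>w\}^\perp$, so that $\|\Pi_w\bar A\|=O(1)$. By (A.7)–(A.9),

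$$\Pi_wx=\Pi_w\bar A(\ell-\Omega)^{-1}\bar A'x+o_p(1)=c\beta(\ell)W_*\Pi_wx+o_p(1).$$

By (A.1), $cw\beta(\ell)$ is bounded by a constant less than one. Hence $\Pi_wx=o_p(1)$.

(iii) Write $v=Xu/\sqrt T$ with $\|u\|^2\le1/\ell_j$. Then $(I-\Pi)v=\bar\Xi U'u+o_p(1)$, and $\|\bar\Xi\|^2=\ell_++o_p(1)$.

(iv) By (A.8), $(\Theta^2-\ell)u=\sqrt\ell\,h_1+\Theta h_2$ with $h_1,h_2=o_p(1)$. Multiplying by $(\Theta+\sqrt\ell)^{-1}$ gives $(\Theta-\sqrt\ell)u=o_p(1)$. Thus, for $\delta_T\to0$ slowly enough, $u$ is within $o_p(1)$ of the span of the eigenvectors of $\Theta$ with eigenvalues within $\delta_T$ of $\sqrt\ell$.

The matrix $\Theta^2-\Omega$ has rank at most $d$, and $\mathsf F_c$ has no atoms. With probability tending to one, every such interval therefore contains at most $n=o(T)$ eigenvalues. For a block $I$ of $n$ consecutive indices, let $\mathcal Y_I$ be the image under $\Xi$ of the span of the corresponding eigenvectors. The approximation follows from (A.8). Uniformity follows because, given $(\mathcal F,A_*,\Omega)$, the law of $\Xi$ is invariant under rotations of $V^\perp$. $\square$

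**Proof of Theorem 1.** By (A.4) and Lemmas 1–2,

$$R_{\langle q\rangle}=\{(I-P_G)A+\Xi\}U'+o_p(\sqrt T).$$

Apply Lemma 3(i) with $W_*=\Pi_0-P_G+W_2$. Its eigenvalues above one are those of $W_2$. The function $\theta$ is constant on $[0,1]$, and $\log\theta(x^2)$ is Lipschitz in $x$. Hence (A.6) completes the proof. $\square$

Two further lemmas connect the scores to rank correlations. Let $\mathcal Z$ be the union of the spaces $\mathcal M(Z_S)$ over $|S|\le s^*\lceil\sqrt T\rceil$.

**Lemma 4.** *Uniformly, every unit vector $x\in\{W_2>w_c\}$ is within $o_p(1)$ of $\mathcal Z$.*

**Proof.** Solve $(W_2-I)y=x$ within $\{W_2>w_c\}$, and put $b=UU'D'y/\sqrt p$. Then $\|y\|^2\le c$ and $\|b\|^2\le y'W_2y\le cw_c$. By (A.5),

$$x=(W-I)y+o_p(1)=\frac1p\sum_ih_i+o_p(1),\qquad h_i=-P_iy+\sqrt p\,b_id_i\in\mathcal M(Z_{S_i}).$$

By (A.3), $p^{-1}\sum_i\|h_i\|^2=o_p(\sqrt T)$. Now use Maurey's sampling argument (Pisier, 1981). An average of $\lceil\sqrt T\rceil$ independent uniform draws from the $h_i$ lies in $\mathcal Z$. Its mean squared distance from $p^{-1}\sum_ih_i$ is $o_p(1)$, so some realization is that close. $\square$

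**Lemma 5.** *Let Assumptions 1–3 hold.*

*(i) Take $x,\tilde x\in V_0+\mathcal Z$ of norm at most two. Regard $\sqrt Tx$ and $\sqrt T\tilde x$ as paths of linear combinations of $(z_t,g_t,\psi_t)$. Uniformly, for $0\le k\le N$, $x'J^k\tilde x$ is within $o_p(1)$ of their population lag-$k$ covariance.*

*(ii) Consider a family of unit vectors $v=x+y+o_p(1)$, with a uniform remainder, where $x$ is as in (i), $y\in\bigcup_I\mathcal Y_I$ and $\|y\|\le2$. Uniformly over pairs from the family and $1\le k\le N$,*

$$v'J^k\tilde v=x'J^k\tilde x+o_p(1),\qquad\mathrm{rc}_k(v,\tilde v)=\frac6\pi\arcsin\frac{v'J^k\tilde v}2+o_p(1).$$

**Proof.** Fix $I,I'$ and $\epsilon>0$. Jointly with $\mathcal F$, the space $\mathcal Y_I+\mathcal Y_{I'}$ has the law of $\mathcal M((I-\Pi)\Upsilon)$, where $\Upsilon$ is an independent standard normal matrix with at most $2n$ columns. Except with exponentially small probability in $T$, $\|\Pi\Upsilon\|\le\epsilon\sqrt T$.

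Let $\zeta_t$ stack $z_t,g_t,\psi_t$ and the $t$th row of $\Upsilon$. This process is stationary and Gaussian. Its spectral density is bounded above, and its covariance matrix is bounded below. Let $\varphi$ be a fixed Lipschitz function or the product of its two arguments. For fixed bounded $a,\tilde a$, the average

$$T^{-1}\sum_{t>k}\varphi(a'\zeta_t,\tilde a'\zeta_{t-k})$$

deviates from its mean by more than $\epsilon$ with exponentially small probability. This follows from Gaussian concentration in the first case and from the Hanson–Wright inequality in the second.

Restrict the $z$-parts of $a,\tilde a$ to at most $s^*\lceil\sqrt T\rceil$ nonzero entries. By Assumption 2, these vectors have nets of total size $e^{o(T)}$, taken separately on each support. The bound for products extends from the nets by bilinearity. This proves (i), and shows that $T^{-1}\sum_t(a'\zeta_t)^2\asymp\|a\|^2$ uniformly. The latter fact bounds the coefficients of $x$ and $y$, and extends the bound for Lipschitz functions from the nets. The failure probabilities remain exponentially small, so we may sum them over the at most $p^2$ pairs $(I,I')$.

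The rows of $\Upsilon$ contribute nothing to covariances at positive lags, which gives the first formula in (ii). The Lipschitz bounds show that the empirical law of $\sqrt T(v_t,\tilde v_{t-k})$ is uniformly close, in the weak topology, to the standard bivariate normal law with correlation $\rho=v'J^k\tilde v$. Spearman's coefficient is weakly continuous at laws with continuous marginals, and it equals $(6/\pi)\arcsin(\rho/2)$ at this law. Compactness of $[-1,1]$ gives the second formula. $\square$

**Proof of Theorem 2.**

*Step 1: the steps $i<r$ reject.* By interlacing, the $(s+1)$th singular value of $X_i$ is at least the $q$th singular value of $R$, which has order $T$. Also $\|(I-P_G)X_i\|=o_p(T)$. Hence the first $s+1$ scores are within $o_p(1)$ of $\mathcal M(G)$.

Their span contains a unit vector $v$ orthogonal to $G_2$. This vector is within $o_p(1)$ of $\mathcal M(F)$, so $v'Jv\ge\rho_0-o_p(1)$. Some pair of these scores therefore has $|v_a'Jv_b|\ge\rho_0/(s+1)-o_p(1)$. By Lemma 5, the test rejects with probability tending to one.

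*Step 2: the structure of $X_r$.* Put $\bar R=R/\sqrt{pT}$ and $\bar\Lambda_1=\Lambda_1/\sqrt p$. By (A.4),

$$\widehat\Sigma(k)/p=\bar\Lambda_1\Sigma_f(k)\bar\Lambda_1'+o_p(T^{-1/4}).$$

Assumption 3 makes $\Sigma_f(1)$ nonsingular. By the Davis–Kahan inequality, $\mathcal M(\widehat A_r)$ has an orthonormal basis $\widehat A=\bar\Lambda_1+o_p(T^{-1/4})$. Define

$$\widehat\Psi=p^{-1}\sum_{k=1}^{k_0}J^k\bar R\,\widehat\Sigma(k)'\widehat A=\Psi/\sqrt T+o_p(T^{-1/4}).$$

The columns of $\bar R'\widehat\Psi=p^{-2}\widehat M\widehat A$ lie in $\mathcal M(\widehat A)$. Thus $\widehat\Psi'X_r=0$ exactly.

The matrix $\Psi'F/T$ tends to $\sum_{k=1}^{k_0}\Sigma_f(k)\Sigma_f(k)'$, which is nonsingular. Hence $\widehat Q=I-F(\widehat\Psi'F)^{-1}\widehat\Psi'$ is bounded in probability. It fixes $X_r$ and annihilates $F$, so

$$X_r=\widehat Q(G_2\Lambda_2'+C)(I-\widehat A\widehat A').$$

Note that $\widehat QG_2=G_2+o_p(T^{1/4})$. Apply Lemma 2 and then Lemma 1. Since $\|C\|\,o_p(T^{-1/4})=o_p(\sqrt T)$, we obtain

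$$(X_r)_{\langle s\rangle}=(QA+\Xi)U'+o_p(\sqrt T),\qquad Q=(I-P_{G_2})\{I-F(\Psi'F)^{-1}\Psi'\}.$$

Here we used that $Q$ preserves $V_0$ and is the identity on $V_0^\perp$. The first $s$ scores of $X_r$ are within $o_p(1)$ of $\mathcal M(G_2)$. Lemma 3 applies to the remaining scores $v_1,\dots,v_{p-q}$, with

$$W_*=Q\Pi_0Q'+W_2.$$

Let $\bar\nu_j$ and $\bar\psi_j$ be the paths of $\nu_{jt}$ and $\psi^*_{jt}$, divided by $\sqrt T$. Together with the normalized columns of $G_2$, they form an asymptotically orthonormal basis of $V_0$. Up to $o_p(1)$, the map $Q$ annihilates the normalized columns of $G_2$, fixes $\bar\nu_j$, and sends $\bar\psi_j$ to $-(\varrho_j^{-2}-1)^{1/2}\bar\nu_j$. Therefore

$$Q\Pi_0Q'=\sum_{j=1}^r\varrho_j^{-2}\bar\nu_j\bar\nu_j'+o_p(1). \tag{A.10}$$

By Lemma 3(ii), with $\delta$ arbitrarily small, every $\Pi v_j$ is within $o_p(1)$ of $V_0+\{W_2>w_c\}$. Lemmas 3(iv) and 4 then show that Lemma 5(ii) applies to all scores of $X_r$.

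*Step 3: the decision at step $r$.* Let $\mathcal N$ be the span of $\bar\nu_1,\dots,\bar\nu_{r_0}$. It suffices to take $\epsilon$ so small that $\varrho_j^{-2}>w_c+3\epsilon$ for all $j\le r_0$. For fixed $w\in(w_c,w_c+2\epsilon]$, (A.10) shows that $\{W_*>w\}$ is within $o_p(1)$ of $\mathcal N\oplus\{W_2>w\}$. Put $\kappa=1-\ell_+/\theta(w_c+\epsilon)>0$.

(i) Suppose $w_1>w_c+\epsilon$. By (A.6) and Lemma 3(i), $\ell_{r_0+1}\ge\theta(w_c+\epsilon)-o_p(1)$. Choose a unit vector $v\perp\mathcal N$ in the span of $v_1,\dots,v_{r_0+1}$. By Lemma 3(ii)–(iii), $\Pi v$ is within $o_p(1)$ of $\{W_2>w_c+\epsilon/2\}$, and $\|\Pi v\|^2\ge\kappa-o_p(1)$. Lemmas 4–5 and Assumption 3 give $v'Jv\ge\kappa\rho_0-o_p(1)$. Some pair of scores thus has $|v_a'Jv_b|\ge\kappa\rho_0/(r_0+1)-o_p(1)$, and the test rejects.

(ii) By (i), we may suppose $w_1\le w_c+\epsilon$. Use Lemma 3(ii) with $w=w_c+2\epsilon$. It shows that $\Pi$ maps the span of $v_1,\dots,v_{r_0}$ into $\mathcal N$, up to $o_p(1)$. By Lemma 3(iii), this map has singular values at least $\sqrt\kappa-o_p(1)$. The dimensions agree, so each $\bar\nu_j$ with $j\le r_0$ is, up to $o_p(1)$, a bounded combination of $\Pi v_1,\dots,\Pi v_{r_0}$. Since (W) fails, some $|v_a'J^kv_b|$ is bounded away from zero. The test rejects by Lemma 5.

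(iii) Suppose $w_1\le w_c$. For each fixed $w>w_c$, (A.6) shows that $\{W_2>w\}$ is trivial, outside an event of vanishing probability. Lemma 3(ii), with $\delta$ arbitrarily small and $w$ close to $w_c$, places every $\Pi v_j$ within $o_p(1)$ of $\mathcal N$. Under (W), the process $(e_t',\nu_{1t},\dots,\nu_{r_0t})'$ is uncorrelated at lags $1,\dots,N$. By Lemma 5, the largest absolute rank correlation, multiplied by $1\{w_1\le w_c\}$, is $o_p(1)$. Some deterministic $\tau_T^0\to0$ therefore bounds it with probability tending to one. $\square$

**Proof of Theorem 3.** The matrix $W$ is the identity on $\mathcal M(Z)^\perp$. On $\mathcal M(Z)$, use the orthonormal basis $Z(Z'Z)^{-1/2}$.

(i) Given $Z$, the matrix $Z'G/\sqrt T$ is Gaussian. By Assumption 1, its covariance converges in probability to a positive definite limit. Hence $\Gamma$ exists and has full support.

In our basis, $P_i$ tends to $\mathsf P_{S_i}$ and $D\Lambda/p$ tends to $\bar\Gamma$. The $i$th column of $DUU'$ is $d_i-(D\Lambda/p)\lambda_i$. Summing the outer products of these columns shows that $W$ converges in law to $W_\infty$. The polynomial $\det(w_cI-W_\infty)$ in $\Gamma$ is nonzero at $\Gamma=0$, so $w_c$ is almost surely not an eigenvalue. This gives the limit of $r_{\rm sp}$. Considering $\Gamma$ near zero gives $p_*>0$.

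The last term of $W_\infty$ is positive semidefinite and homogeneous of degree two in $\Gamma$. Thus $p_*=1$ exactly when it vanishes identically, that is, when

$$\mathsf P_S\Gamma K_S=\bar\Gamma K_S\qquad\text{for all }S\text{ and }\Gamma. \tag{A.11}$$

We have $\sum_SK_S=I_q$. Under (3.2), Cochran's theorem makes the $K_S$ mutually orthogonal projections, and (A.11) follows.

If (3.2) fails, the ranges of the $K_S$ are linearly dependent. Take a shortest relation $h_1+\dots+h_n=0$ among nonzero vectors $h_a\in\mathcal M(K_{S(a)})$ with distinct $S(a)$. Then (A.11) would imply

$$\sum_{a<n}(\mathsf P_{S(a)}-\mathsf P_{S(n)})\Gamma h_a=0\qquad\text{for all }\Gamma.$$

By minimality, $h_1,\dots,h_{n-1}$ are linearly independent, so the vectors $\Gamma h_a$ are arbitrary. This forces $\mathsf P_{S(1)}=\mathsf P_{S(n)}$, a contradiction.

(ii) Put $\chi_{ij}=1\{j\in S_i\}$, and define $\gamma_j$ by (1.1). We have

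$$\|Z'Z/T-I\|=O_p(\sqrt{m/T}),\qquad\sum_j\|\gamma_j\|^2=O_p(m),\qquad\max_j\|\gamma_j\|^2=O_p(\log T).$$

In our basis, $P_i=\operatorname{diag}(\chi_{i1},\dots,\chi_{im})+O_p(\sqrt{m/T})$ uniformly in $i$. Hence $\bar P=\varpi I+o_p(1)$. Since $\Lambda'U=0$,

$$DU/\sqrt p=D_0U/\sqrt p+O_p(m/\sqrt T),\qquad(D_0)_{ji}=(\chi_{ij}-\varpi)\gamma_j'\lambda_i.$$

Compute variances over the $\chi_{ij}$, using $\sum_i\|\lambda_i\|^4=O(p\log p)$. In Frobenius norm,

$$\big\|D_0D_0'/p-\varpi(1-\varpi)\operatorname{diag}(\|\gamma_j\|^2)\big\|_F^2+\|D_0\Lambda/p\|_F^2=O_p(m^2\log p/p)=o_p(1).$$

Thus, on $\mathcal M(Z)$,

$$W=\operatorname{diag}\{(1-\varpi)(1+\varpi\|\gamma_j\|^2)\}+o_p(1).$$

Given $G$, the $\gamma_j$ are i.i.d. Gaussian, and their covariance tends in probability to that of $\gamma$. Both limits follow.

(iii) In both settings, $P(w_1\le w_c)\to p_*$, and $\limsup_TP(w_1\le w_c+\epsilon)$ decreases to $p_*$ as $\epsilon\downarrow0$. Apply Theorem 2. $\square$

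**Proof of Theorem 4.** (i) As in (A.3), $\max_i\|P_iH_{\cdot i}\|^2=o_p(\sqrt T)$. By (A.2) and the definition of $\Pi_1$,

$$\widetilde R=(I-\Pi_1)H+o_p(\sqrt T). \tag{A.12}$$

The projection $\Pi_1$ is independent of $(F,H)$ and has rank at most $d$, so $\|\Pi_1P_F\|^2=O_p(d/T)$. Given $F$, the law of $H$ is invariant under rotations of $\mathcal M(F)^\perp$. Each left singular vector $v_a$ of $H$ therefore satisfies

$$\mathbb E\|\Pi_1(I-P_F)v_a\|^2\le d/(T-r).$$

For fixed $j$, it follows that $\|\Pi_1[v_1,\dots,v_j]\|=o_p(1)$. The $j$th singular value of $(I-\Pi_1)H$ thus lies between $1-o_p(1)$ and $1$ times that of $H$. Combine this with (A.12).

(ii) By (A.12), $\widetilde R=\widetilde G\Lambda'+\widetilde C$, where

$$\widetilde G=(I-\Pi_1)G=G+o_p(\sqrt T),\qquad\widetilde C=(I-\Pi_1)EUU'+o_p(\sqrt T).$$

As in Step 2 above, $\mathcal M(\widetilde A_r)$ has an orthonormal basis $\widetilde A=\bar\Lambda_1+o_p(1)$. Hence $P_{\widetilde F_r}=P_F+o_p(1)$. Since $\mathcal M(\widetilde F_i)\subset\mathcal M(\widetilde F_r)$, Step 1 applies unchanged to $\widetilde X_i$ for $i<r$.

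Put $K=I-\widetilde A(\Lambda_1'\widetilde A)^{-1}\Lambda_1'=I-P_{\Lambda_1}+o_p(1)$. Because $\widetilde X_r\widetilde A=0$ and $\Lambda_1'K=0$,

$$\widetilde X_r=\widetilde X_rK=(I-P_{\widetilde F_r})\{(I-\Pi_1)G_2\Lambda_2'+\widetilde C\}K.$$

Now $\|\widetilde C\|=O_p(\sqrt T)$ and $\|\Pi_1P_G\|=o_p(1)$. By Lemma 2, the first $s$ scores are within $o_p(1)$ of $\mathcal M(G_2)$, and

$$(\widetilde X_r)_{\langle s\rangle}=(I-\widetilde\Pi)EUU'+o_p(\sqrt T),$$

where $\widetilde\Pi$ projects onto $\mathcal M(G)+\mathcal M(\Pi_1)$. Apply Lemma 3 with this space and $A_*=0$. By (A.8), every remaining score has $\widetilde\Pi v_j=o_p(1)$. Since $e_t$ is white noise, Lemma 5 makes all rank correlations uniformly $o_p(1)$. Step $r$ therefore accepts when $\tau_T\to0$ slowly enough. $\square$
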